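# Learning context-free grammars requires queries about the grammar

Claude

*Autonomous unpublished manuscript*

**Abstract**

A *language query* is any question whose answer depends only on the unknown language and not on the grammar chosen to generate it. We show that context-free grammars can be learned in polynomial time from equivalence queries and some efficiently answerable language query if and only if P = NP. The lower bound already holds for 1-bounded grammars with two non-terminals. We also show that, unless the polynomial hierarchy collapses, a polynomial-time learner for grammars of size $s$ needs more than $s^{1-\epsilon}$ bits of information about the grammar itself, whatever efficient language queries it uses.

## 1 Introduction

We ask what a teacher must be willing to reveal if context-free grammars are to be learned in polynomial time. For deterministic finite acceptors, equivalence and membership queries are enough [3]. Angluin [2] shows that $k$-bounded context-free grammars can be learned if the teacher answers membership queries for every non-terminal. Every context-free language has a 2-bounded grammar, so this covers all the context-free languages. However, as she points out, such a teacher exposes the structure of one particular grammar. The same is true of Sakakibara's teacher [20], who answers questions about derivation trees.

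One would prefer a teacher who talks only about the language. Angluin and Kharitonov [5] show, under cryptographic assumptions, that ordinary membership queries will not do. That leaves every other question one might ask about a language. The teacher could complete a prefix, correct an ungrammatical string, count the sentences of a given length, or say whether two phrases are interchangeable in all contexts.

We rule out all of these at once. If $\mathrm{P}\neq\mathrm{NP}$, then no query about the language that can be answered in polynomial time can replace non-terminal membership queries. The assumption cannot be weakened, because a suitable query exists if $\mathrm{P}=\mathrm{NP}$. The result is also sharp in the number of non-terminals. With one non-terminal, membership queries suffice for every fixed $k$ [2, Corollary 2]. With two, no efficient language query suffices, even for $k=1$.

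We then ask how much must be revealed. A teacher can spell out a grammar of size $s$ in $O(s\log s)$ bits. We show that $s^{1-\epsilon}$ bits are not enough unless $\mathrm{coNP}\subseteq\mathrm{NP/poly}$, even if the bits are supplied by a teacher of unlimited power and efficient language queries are also available.

Both results come from one construction. It turns a graph into a finite language that is easy to list in full, but for which finding a small grammar amounts to coloring the graph.

## 2 Preliminaries

### 2.1 Context-free grammars and languages

We use the notation of [2]. A grammar $G=(T,N,P,S)$ has terminals $T$, non-terminals $N$, productions $P$ and start symbol $S$, and generates $L(G)$. Its *size* is $|T|+|N|+|P|$ plus the total length of the right-hand sides. The empty string is $\lambda$. A grammar is *$k$-bounded* if each right-hand side has at most $k$ occurrences of non-terminals. It is *right-linear* if each production has the form $A\to wB$ or $A\to w$ with $w\in T^*$.

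A grammar $H$ *fits* a set $L\subseteq\{0,1\}^\ell$ if $L(H)\cap\{0,1\}^\ell=L$. Nothing is required of $H$ at other lengths.

We use three standard polynomial-time constructions; see [14].

* Membership in $L(H)$ can be tested.
* A Chomsky normal form grammar for $L(H)-\{\lambda\}$ with at most $2\,size(H)$ non-terminals can be constructed. (Long right-hand sides are split before null and chain rules are removed.)
* Given $H$, strings $y,y'$ and a homomorphism $f$, a grammar for $\{w: y\,f(w)\,y'\in L(H)\}$ can be constructed. We call this a *pull-back* of $H$.

### 2.2 Graphs and colorings

Graphs are undirected and have no loops. We write $u\sim v$ if $u$ and $v$ are adjacent. A coloring gives adjacent vertices different colors, and $\chi(\Gamma)$ is the least number of colors needed for $\Gamma$.

We rely on the following theorem of Feige and Kilian [9], as derandomized by Zuckerman [23]. For every $\delta>0$ there is a polynomial-time map from Boolean formulas to graphs such that satisfiable formulas give $\chi\le n^\delta$ and unsatisfiable formulas give $\chi\ge n^{1-\delta}$, where $n$ is the number of vertices.

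For a fixed integer $d\ge4$, call an $n$-vertex graph *good* if $\chi\le n^{1/d}$ and *bad* if $\chi\ge n^{1/2}$. It is therefore NP-hard to distinguish good graphs from bad ones. By adding isolated vertices we may assume that $n$ is a power of 4. Graphs below any fixed size can be handled by exhaustive search, so **we always assume that $n$ is sufficiently large in terms of the constants in use.**

### 2.3 Types of queries

Let $G=(T,N,P,S)$ be the unknown grammar. As in [2], the learner is given $T$, $N$ and $S$, and must output a grammar for $L(G)$.

In an *equivalence query* the learner proposes any context-free grammar $H$, with non-terminals of its own choosing. It is told that $L(H)=L(G)$, or else receives an arbitrary string in the symmetric difference. We call the proposed grammars and the final output *conjectures*.

A *language query* is a string-valued function $Q(L,y)$ of a language $L$ and a string $y$. The learner submits $y$ and receives $Q(L(G),y)$. Finitely many such queries can be merged into one by letting $y$ name the type.

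A language query is *feasible* if $Q(L(G),y)$ can be computed in polynomial time from $G$ and $y$. It is *weakly feasible* if, for regular $L$, it can be computed in polynomial time from $y$ and a deterministic finite acceptor for $L$. An acceptor is easily rewritten as a grammar, so feasible queries are weakly feasible.

Weak feasibility is a generous condition. It admits every example in the introduction, with lengths written in unary. It also admits the question whether a given context-free language is a subset of $L$, which is undecidable when $L$ is given by a grammar.

A *grammar query* is an arbitrary yes-or-no question about $G$ itself. We place no limit on the difficulty of answering it. A non-terminal membership query, which asks whether $A\Rightarrow^*_G w$, is an example.

Learners are deterministic. A learner runs in *polynomial time* if, at every point of every run, the time used so far is bounded by a fixed polynomial in $size(G)$ and the length of the longest counter-example received so far [4].

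## 3 The main theorem

**Theorem 1** *The following statements are equivalent.*

*(a) $\mathrm{P}=\mathrm{NP}$.*

*(b) All context-free grammars can be learned in polynomial time using equivalence queries and some feasible language query.*

*(c) Right-linear grammars over $\{0,1\}$ can be learned in polynomial time using equivalence queries and some weakly feasible language query.*

*(d) 1-bounded grammars with two non-terminals and four terminals can be learned in polynomial time using equivalence queries and some weakly feasible language query.*

The proof also shows that it is hard to find a small grammar for a language that is given in full.

**Corollary 2** *Let $C$ be any positive integer. Unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time algorithm, given the $2^\ell$-bit truth table of a set $L\subseteq\{0,1\}^\ell$, finds a context-free grammar for $L$ of size at most $s^C$, where $s$ is the least size of a right-linear grammar for $L$.*

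The main task is to turn a learner into an algorithm for coloring graphs. In outline the algorithm is as follows.

**The Coloring Algorithm**

1. From the input graph $\Gamma$, list a language $L_\Gamma\subseteq\{0,1\}^\ell$, where $\ell=O(\log n)$, and build a deterministic acceptor for it.

2. Run the learner for a fixed polynomial number of steps, using the acceptor to answer its language queries. Test each conjecture $H$ on all strings of length $\ell$.

   (a) If $H$ does not fit $L_\Gamma$, return the first string on which it is wrong.

   (b) If $H$ fits $L_\Gamma$, extract a coloring of $\Gamma$ from $H$ and halt.

3. If no fitting conjecture appears, report failure.

The acceptor is much larger than the grammar the learner is trying to find, but language queries cannot detect this. Section 3.1 defines $L_\Gamma$, and Sections 3.2 and 3.3 describe the extraction. Section 3.4 reduces the number of non-terminals to two, and Section 3.5 completes the proof.

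### 3.1 The language of a graph

Fix $d$. Let $\Gamma$ have vertex set $V=\{0,1\}^b$, where $b$ is even and $n=2^b$. For $r,r'\in V$ define

$$\langle r,r'\rangle=\sum_{i=1}^{b/2}\left(r_{2i-1}r'_{2i}+r_{2i}r'_{2i-1}\right) \bmod 2 .$$

Then $\langle r,r\rangle=0$. This form is the usual inner product of $r$ with a fixed rearrangement of the bits of $r'$. Hence the matrix with entries $(-1)^{\langle r,r'\rangle}$ has orthogonal rows and operator norm $\sqrt n$.

A *table* $x$ is a concatenation of $d$ *columns*. Column $j$ is a concatenation of $d+1$ *cells*

$$u_j,\ r_{1j},\ r_{2j},\ \ldots,\ r_{dj},$$

each an element of $V$. Let $\ell=2d(d+1)b$. Every binary string of length $\ell$ has the form $xx'$ for two tables $x$ and $x'$, and we mark the cells of $x'$ with primes. There are only $n^{2d(d+1)}$ such strings.

Given $xx'$, put $z_{ij}=\langle r_{ij},r'_{ij}\rangle$ and $z_{i,d+1}=0$. The *checks* are the following conditions.

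* $(C_i)$, for $1\le i\le d$: if $u_i\ne u'_i$ then $z_{ii}=1$.
* $(C_{ij})$, for $1\le i\le j\le d$: if $z_{ij}=1$ then $u_j\sim u'_j$ or $z_{i,j+1}=1$.

Define

$$L_\Gamma=\{xx' : \text{some check fails, or } u_j=u'_j \text{ for all } j\}.$$

For fixed $d$ this set can be listed in time polynomial in $n$.

A difference in column $i$ starts a run of 1's in row $i$ of $z$, and the run can end only at an edge of $\Gamma$. This lets a grammar compare colors instead of vertices, without making the language depend on the coloring. The bits $z_{ij}$ are split between the two halves of the string so that a small grammar cannot read many of them.

**Lemma 3** *From a coloring of $\Gamma$ with at most $n^{1/d}$ colors one can construct in polynomial time a right-linear grammar for $L_\Gamma$ of size at most $n^7$. Its size and its non-terminal alphabet depend only on $n$ and $d$. Moreover, $L_\Gamma$ has a nondeterministic acceptor with fewer than $n^7$ states.*

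We claim that $L_\Gamma$ consists of the strings $xx'$ in which some check fails or $u_j$ and $u'_j$ have the same color for all $j$. One inclusion is immediate. For the other, suppose that all checks hold and all the colors agree. Then no $u_j$ is adjacent to $u'_j$. If $u_i\neq u_i'$, the checks force $z_{ii}=z_{i,i+1}=\cdots=z_{i,d+1}=1$, which is impossible. This proves the claim.

Thus $L_\Gamma$ is a union of a constant number of languages, one for each check and one for the colors. Each has a complete deterministic acceptor with one accepting state and at most $\ell n^6+2$ states. For a check, the acceptor remembers its position and the at most six cells involved. For the colors, it remembers its position, the cell being read, and the colors of $u_1,\ldots,u_d$, which have at most $n$ combinations.

Pad each acceptor to exactly $\ell n^6+2$ states. Their disjoint union is the required nondeterministic acceptor. For the grammar, take a non-terminal $A_p$ for each state $p$ and a production $A_p\to\sigma A_{p'}$ for each transition. Add $A_p\to\lambda$ for each accepting state and $S\to A_p$ for each initial state. The size is $O(n^6\log n)$ and depends only on $n$ and $d$. This proves Lemma 3.

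### 3.2 Interchange

Let $c$ be a positive integer, and set

$$t=4(c+2),\qquad h=c+2t+2,\qquad g=10h,\qquad d=4(g+1). \tag{1}$$

In this subsection and the next, $\Gamma$ is any $n$-vertex graph, $H$ is a context-free grammar of size at most $n^c$ that fits $L_\Gamma$, and $W$ is a non-empty subset of $V$. The first step is an interchange argument in the style of [17].

**Lemma 4** *There are a set $J$ of $g$ consecutive column indices and a set $U$ of tables with the following properties.*

*(i) The tables in $U$ agree on all columns outside $J$, and have $u_j\in W$ for all $j$.*

*(ii) $|U|\ge n^{-(c+1)}\,(|W|\,n^d)^g$.*

*(iii) $xx'\in L_\Gamma$ for all $x,x'\in U$.*

Convert $H$ to Chomsky normal form with at most $2n^c$ non-terminals. Let $X$ be the set of tables with every $u_j$ in $W$. For $x\in X$ we have $xx\in L_\Gamma$, so we may choose a parse tree for $xx$. Descend from its root, always to a child with the longest yield, and stop at the first node whose yield has length at most $\ell/2$. This length exceeds $\ell/4$.

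Record the non-terminal at that node and the interval of positions it spans. There are at most $2n^c\ell^2\le n^{c+1}$ possible records. Hence a set $X_1$ containing at least a fraction $n^{-(c+1)}$ of $X$ shares one non-terminal and one interval $\Lambda$.

The interval $\Lambda$ meets one half of the string in more than $\ell/8$ positions, and $\ell/8$ is the length of $g+1$ columns. So $\Lambda$ contains $g$ consecutive whole columns of that half. Let $J$ be their indices. Since $|\Lambda|\le\ell/2$, it contains no two positions at distance $\ell/2$. It is therefore disjoint from the columns $J$ of the other half.

Group the tables of $X_1$ by their contents outside $J$, and let $U$ be a largest group. Then (i) and (ii) hold. For $x,x'\in U$, replace the recorded subtree in the tree for $xx$ by the recorded subtree for $x'x'$. The new tree yields $xx'$ if the chosen half is the second, and $x'x$ if it is the first. This holds for every ordered pair from $U$, and $H$ fits $L_\Gamma$, so (iii) follows. This proves Lemma 4.

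### 3.3 Extracting a coloring

We next show that $U$ is so large that, apart from a few entries, the bits $z_{ij}$ can be given any values we please. The method is the blockwise density argument of Göös, Lovett, Meka, Watson and Zuckerman [11]. We prove the case we need.

Let $F$ be a set of at most $d^2$ indices. A non-empty set $R\subseteq V^F$ is *spread* if, for every $K\subseteq F$ and every $\sigma\in V^K$, at most a fraction $n^{-3|K|/4}$ of the elements of $R$ agree with $\sigma$ on $K$.

**Lemma 5** *If $R,R'\subseteq V^F$ are spread and $\zeta\in\{0,1\}^F$, then there are $r\in R$ and $r'\in R'$ with $\langle r_e,r'_e\rangle=\zeta_e$ for all $e\in F$.*

Choose $r\in R$ and $r'\in R'$ uniformly and independently. For $K\subseteq F$ let

$$\beta_K=\mathbf{E}\,(-1)^{\sum_{e\in K}\langle r_e,r'_e\rangle}.$$

Then $\beta_K=p^{\mathsf T}Mp'$, where $p$ and $p'$ are the distributions of the restrictions of $r$ and $r'$ to $K$, and $M$ is the $|K|$-th tensor power of the matrix of Section 3.1. The norm of $M$ is $n^{|K|/2}$. Also $\|p\|_2^2\le\max_\sigma p(\sigma)\le n^{-3|K|/4}$, and likewise for $p'$. Hence $|\beta_K|\le n^{-|K|/4}$, and $\beta_\emptyset=1$.

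The probability that all the required equations hold is

$$2^{-|F|}\sum_{K\subseteq F}(-1)^{\sum_{e\in K}\zeta_e}\beta_K\ \ge\ 2^{-|F|}\left(2-(1+n^{-1/4})^{d^2}\right)>0 .$$

This proves Lemma 5.

**Lemma 6** *$W$ contains an independent set of $\Gamma$ with at least $n^{-1/10}|W|$ vertices.*

Take $J$ and $U$ from Lemma 4, and let $E=\{1,\ldots,d\}\times J$. Ignoring the common columns outside $J$, we regard $U$ as a subset of $W^J\times V^E$ of density at least $n^{-(c+1)}$. For $u\in W^J$ let $U_u=\{r:(u,r)\in U\}$. Call $u$ *heavy* if $U_u$ has density at least $\frac12n^{-(c+1)}$ in $V^E$. At least a fraction $\frac12n^{-(c+1)}$ of $W^J$ is heavy.

For each heavy $u$, choose $I\subseteq E$ and $\rho\in V^I$ such that at least a fraction $n^{-3|I|/4}$ of $U_u$ agrees with $\rho$ on $I$, with $|I|$ as large as possible. (The empty set qualifies.) Let $R_u$ consist of these agreeing elements, restricted to $E-I$. Then $R_u$ is spread, since otherwise $I$ could be enlarged. Moreover,

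$$n^{-3|I|/4}\cdot\tfrac12 n^{-(c+1)}\,n^{|E|}\le|R_u|\le n^{|E|-|I|},$$

which gives $|I|\le4(c+2)=t$.

Say that row $i$ is *touched* if $(i,j)\in I$ for some $j$. The *type* of $u$ consists of $I$, $\rho$, and the values $u_i$ for those $i\in J$ whose row is touched. There are at most $2^{d^2}n^{2t}$ types. So there is a set $Y$ of heavy elements, all of one type, with

$$|Y|\ge\frac{|W|^g}{2n^{c+1}\cdot2^{d^2}n^{2t}}\ge n^{-h}|W|^g. \tag{2}$$

From now on $I$ and $\rho$ are those of this type.

We claim that if $u,u'\in Y$ are distinct and $j^*$ is the last index at which they differ, then $u_{j^*}$ and $u'_{j^*}$ are not adjacent. Suppose they are. Define $\zeta_{ij}=1$ if $i\in J$, $u_i\ne u_i'$ and $i\le j\le j^*$, and $\zeta_{ij}=0$ otherwise. If $\zeta_{ij}=1$, then $j\in J$ because $J$ is an interval, and row $i$ is untouched because $u$ and $u'$ have the same type. Thus $\zeta$ vanishes outside $E-I$.

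Apply Lemma 5 to $R_u$ and $R_{u'}$. It gives tables $x,x'\in U$, extending $u$ and $u'$, with $z_{ij}=\zeta_{ij}$ on $E-I$. At every other $(i,j)$ we have $r_{ij}=r'_{ij}$, so $z_{ij}=0=\zeta_{ij}$ there too.

All checks hold for $xx'$. Indeed, $u_i\ne u'_i$ implies $i\le j^*$ and hence $z_{ii}=1$. If $z_{ij}=1$, then either $j<j^*$ and $z_{i,j+1}=1$, or $j=j^*$ and $u_j\sim u'_j$. Since $u\neq u'$, we conclude that $xx'\notin L_\Gamma$. This contradicts Lemma 4 and proves the claim.

Now fix $j\in J$ and values for all the later coordinates. By the claim, the values of $u_j$ that occur in the corresponding elements of $Y$ form an independent set. If the largest set obtained in this way has $\alpha$ elements, then choosing coordinates from last to first shows that $|Y|\le\alpha^g$. By (2), $\alpha\ge n^{-h/g}|W|=n^{-1/10}|W|$. This proves Lemma 6.

**Lemma 7** *Let $d$ be given in terms of $c$ by (1). From $\Gamma$ and any context-free grammar of size at most $n^c$ that fits $L_\Gamma$, one can compute in polynomial time a coloring of $\Gamma$ with at most $n^{1/9}$ colors.*

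There are polynomially many tables and polynomially many pairs $(I,\rho)$. So every choice in the proofs of Lemmas 4 and 6 can be made in polynomial time, by parsing and exhaustive search.

Start with $W=V$. Repeatedly find an independent set as in Lemma 6, give it a new color, and remove it from $W$. The set $W$ is empty after at most $n^{1/10}\ln n+1\le n^{1/9}$ rounds. This proves Lemma 7.

### 3.4 Two non-terminals

We use the familiar device of recording a state as a position within a run of padding symbols. The additional work is to ensure that mismatched states leave no trace in the language.

Let $T=\{0,1,a,\#\}$ and let $q\geq 2$. For a binary string $w=w_1\cdots w_\ell$ with $\ell\ge1$, put

$$enc(w)=w_1a^q\,w_2a^q\cdots w_\ell a^q\,\#.$$

Let

$$B_q=(\{0,1\}a^q)^*\ \{0,1\}\ \{a^j:1\le j<2q,\ j\ne q\}\ \{0,1,\#\}.$$

For $L\subseteq\{0,1\}^\ell$ define $\widehat L=(enc(L)\cup B_q)\,T^*$. Note that $enc(w)\in\widehat L$ exactly when $w\in L$.

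**Lemma 8** *If $L$ has a nondeterministic acceptor with fewer than $q$ states, then $\widehat L$ has a 1-bounded grammar of size $O(q^3)$ with two non-terminals. In any case, a deterministic acceptor for $\widehat L$ can be built from one for $L$ in time polynomial in its size and $q$.*

The acceptor in the second statement keeps the state of the acceptor for $L$ and counts the current run of $a$'s up to $2q$.

For the first statement, number the states within $1,\ldots,q-1$. Add a state $q$ that is initial and not accepting, and whose only transitions are loops on 0 and 1. Use the following productions.

1. $A\to\sigma a^{p'}$, for each transition on $\sigma$ from an initial state to $p'$.
2. $A\to A\,a^{q-p}\sigma a^{p'}$, for each transition on $\sigma$ from $p$ to $p'$.
3. $S\to A\,a^{q-p}\#$, for each accepting state $p$.
4. $S\to\sigma a^j\tau$ and $S\to A\,\sigma a^j\tau$, for $\sigma\in\{0,1\}$, $\tau\in\{0,1,\#\}$, $1\le j<2q$ and $j\ne q$.
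5. $S\to S\tau$, for $\tau\in T$.

The size is $O(q^3)$. Accepting runs give derivations of all of $enc(L)$. The state $q$ lets $A$ derive all of $(\{0,1\}a^q)^+$, so $S$ derives all of $B_q$. With rule 5, $S$ derives all of $\widehat L$.

Conversely, a string derived from $S$ without rule 5 has the form $\sigma_1a^{j_1}\cdots\sigma_ma^{j_m}\tau$, with $1\le j_i<2q$ for each $i$. If some $j_i\ne q$, the first such $i$ gives a prefix in $B_q$. Otherwise rule 3 was used. In that case each $j_i$ equals $p'+q-p$, where $p'$ is the state entered by one production and $p$ is the state assumed by the next. Since every $j_i$ is $q$, these states match. The derivation then describes an accepting run, and the string is in $enc(L)$. This proves Lemma 8.

### 3.5 Correctness and analysis

*(a) implies (b).* Fix an encoding of grammars as binary strings. Let $Q(L,1^M)$ be the first string, in order of length and then lexicographically, that encodes a grammar agreeing with $L$ on all strings of length at most $M$. This is a language query, and its value for $L(G)$ is no longer than the encoding of $G$.

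Given $G$, the question whether a suitable encoding exists with a given length and prefix is in $\Sigma_2^p$. If $\mathrm{P}=\mathrm{NP}$ this question is in P, and prefix search shows that $Q$ is feasible.

The learner starts with $M=0$ and proposes $Q(L(G),1^M)$. Any counter-example is longer than $M$. The learner sets $M$ to its length and repeats. This runs in polynomial time.

*(b) implies (c) and (d).* Both are special cases.

*(c) implies (a).* There is a constant $c$, depending only on the learner, with the following property. If the target has size at most $n^7$ and the counter-examples have length at most $n$, then the learner's running time and the sizes of its conjectures are less than $n^c$. Choose $d$ by (1). There is no circularity here, because the exponent 7 in Lemma 3 does not depend on $d$.

Run the Coloring Algorithm with the limit $n^c$, giving the learner the non-terminal alphabet from Lemma 3. The algorithm runs in polynomial time, since $2^\ell$ is polynomial in $n$ and the query is weakly feasible.

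If $\Gamma$ is good, every answer given is a correct answer for the grammar of Lemma 3, and every counter-example has length $\ell\le n$. The learner can neither exceed its time bound nor halt with a wrong grammar, so a fitting conjecture appears. Conversely, if a fitting conjecture appears, Lemma 7 colors $\Gamma$ with at most $n^{1/9}$ colors, so $\Gamma$ is not bad. We have distinguished good graphs from bad ones in polynomial time, and so $\mathrm{P}=\mathrm{NP}$.

*(d) implies (a).* Use the target $\widehat{L_\Gamma}$ with $q=n^7$. Answer language queries from the deterministic acceptor of Lemma 8. Test conjectures on the strings $enc(w)$ for $w\in\{0,1\}^\ell$, which have length at most $n^8$.

For good $\Gamma$, the target has a grammar of the required kind of size at most $n^{22}$, by Lemmas 3 and 8. Hence there is a constant $c$, again independent of $d$, such that $n^c$ bounds both the learner's time and the sizes of the pull-backs of its conjectures along $enc$. If a conjecture passes all the tests, its pull-back fits $L_\Gamma$. The argument now ends as before. This proves Theorem 1.

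For Corollary 2, take $c=7C$ and run the supposed algorithm on $L_\Gamma$. If $\Gamma$ is good, the output has size at most $n^c$ by Lemma 3. If $\Gamma$ is bad, it is larger by Lemma 7.

## 4 The number of grammar queries

By Theorem 1, some grammar queries are necessary unless $\mathrm{P}=\mathrm{NP}$. For a grammar of size $s$, asking for the bits of its encoding takes $O(s\log s)$ of them. We now show that the exponent of $s$ cannot be reduced.

Here we allow one further kind of query. A *sized query* is computable in polynomial time from $G$ and $y$, and its answer depends only on $L(G)$, $y$, $T$, $N$, $S$ and $size(G)$. A teacher answering such a query may take advantage of holding a small grammar.

**Theorem 9** *Let $0<\epsilon<1$. Suppose that right-linear grammars over $\{0,1\}$ can be learned in polynomial time using equivalence queries, a weakly feasible language query, a sized query, and at most $size(G)^{1-\epsilon}$ grammar queries on every sufficiently large target $G$. Then $\mathrm{coNP}\subseteq\mathrm{NP/poly}$.*

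The conclusion implies that the polynomial hierarchy collapses [21].

The target will encode $m$ pairs of graphs, and will have a small grammar whenever each pair contains a good graph. A successful learner in effect selects from each pair a graph that is not bad. With fewer than $m$ grammar queries it cannot produce all $2^m$ selections, and we turn this into a nondeterministic test for badness.

### 4.1 Selecting from a pair

The *product* $\Gamma^0\times\Gamma^1$ has vertex set $V\times V$, with $(v,v')\sim(w,w')$ if $v\sim w$ in $\Gamma^0$ and $v'\sim w'$ in $\Gamma^1$. A coloring of either factor gives a coloring of the product. For an approximate converse we use Zhu's way of splitting an independent set [22].

**Lemma 10** *From $\Gamma^0$, $\Gamma^1$ and a coloring of their product with at most $n^{2/9}$ colors, one can compute in polynomial time a bit $\tau$ such that $\Gamma^\tau$ is not bad.*

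Maintain sets $W^0$ and $W^1$ of uncolored vertices in the two factors. While both are non-empty, some color class meets $W^0\times W^1$ in a set $I$ of density at least $n^{-2/9}$. Let $I_0$ consist of those $(v,v')\in I$ such that $(v,w')\in I$ for some $w'\sim v'$. Let $I_1=I-I_0$.

For each $v$, the set $\{v':(v,v')\in I_1\}$ is independent in $\Gamma^1$ by definition. For each $v'$, the set $\{v:(v,v')\in I_0\}$ is independent in $\Gamma^0$. For if it contained adjacent vertices $v$ and $w$, then $I$ would contain the adjacent pair $(v,w')$ and $(w,v')$ for some $w'\sim v'$.

One of $I_0$ and $I_1$ has at least half the elements of $I$. By averaging, one of these independent sets contains at least a fraction $\frac12n^{-2/9}$ of the corresponding $W^\tau$. Give it a new color and remove it. Each round multiplies $|W^0||W^1|$ by at most $1-\frac12n^{-2/9}$. So one factor is completely colored after at most $4n^{2/9}\ln n+1<n^{1/2}$ rounds. This proves Lemma 10.

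### 4.2 Running the learner

Let $\nu=n^2$ be the number of vertices in a product. Choose a positive integer $\gamma$ with $(\gamma+8)(1-\epsilon)<\gamma$, and let $m=\nu^\gamma$. Let $y_1,\ldots,y_m$ be the binary strings of length $\log_2m$.

An *instance* $\pi$ is a list of $m$ ordered pairs $(\Gamma_i^0,\Gamma_i^1)$ of $n$-vertex graphs. Its language is

$$L_\pi=\bigcup_{i=1}^m y_i\,L_{\Gamma_i^0\times\Gamma_i^1}.$$

All its strings have the same length $\ell'=O(\log n)$. A *key* for $\pi$ gives, for each $i$, a coloring of one member of the $i$-th pair with at most $n^{1/d}$ colors.

Given a key, apply Lemma 3 to each product, using disjoint non-terminal alphabets with start symbols $S_i$. Add the productions $S\to y_iS_i$. The result is a right-linear grammar $G$ for $L_\pi$, of size at most $\nu^{\gamma+8}$. Its size and its non-terminal alphabet depend on neither $\pi$ nor the key. By the choice of $\gamma$, the learner asks at most $m-1$ grammar queries on this target.

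While counter-examples have length at most $\nu$, there is a bound $\nu^c$ on the learner's time and on the sizes of the pull-backs $\{w:y_iw\in L(H)\}$ of its conjectures $H$. The constant $c$ depends only on the learner and $\epsilon$. We now fix $d$ by (1).

For $\sigma\in\{0,1\}^{m-1}$, define $out(\pi,\sigma)$ by running the learner as follows. Answer sized queries from $G$, and language queries from a deterministic acceptor for $L_\pi$. Answer grammar queries with the successive bits of $\sigma$. Answer an equivalence query that does not fit $L_\pi$ with the first string of length $\ell'$ on which it is wrong.

At the first fitting conjecture, apply Lemma 7 to each of its $m$ pull-backs. This colors each product with at most $\nu^{1/9}=n^{2/9}$ colors. Let $out(\pi,\sigma)$ be the vector of $m$ bits then given by Lemma 10. The value is undefined if the learner halts without a fitting conjecture, if the bound $\nu^c$ is exceeded, or if the bits of $\sigma$ run out.

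**Lemma 11** *Suppose $\pi$ has a key. Then:*

*(i) $out(\pi,\sigma)$ can be computed in polynomial time from $\pi$, $\sigma$ and any key, and does not depend on the key.*

*(ii) If $out(\pi,\sigma)=\tau$, then none of the graphs $\Gamma_i^{\tau_i}$ is bad.*

*(iii) $out(\pi,\sigma)$ is defined for some $\sigma$.*

The learner's input and all the answers it receives are determined by $\pi$ and $\sigma$, which gives (i). Part (ii) follows from Lemma 10. For (iii), fix a key and let $\sigma$ begin with the true answers to the grammar queries about the resulting $G$. This proves Lemma 11.

### 4.3 Certifying that a graph is bad

Suppose we are given a vector $\tau\in\{0,1\}^m$, good graphs $\Delta_1,\ldots,\Delta_m$ with colorings that witness this, and arbitrary graphs $\Gamma_1,\ldots,\Gamma_m$. Form the instance $\pi$ whose $j$-th pair has $\Delta_j$ in position $\tau_j$ and $\Gamma_j$ in the other position. The colorings are a key for $\pi$. Say that $\tau$ is *attained* if $out(\pi,\sigma)=\tau$ for some $\sigma$.

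A *test* consists of an index $i$ and all of the above data except $\Gamma_i$. It *accepts* a graph $\Gamma$ if $\tau$ is attained when $\Gamma_i=\Gamma$. A test has a description of polynomial length, and acceptance can be verified in polynomial time from the witness $\sigma$.

**Lemma 12** *For any distributions $\mu$ on bad graphs and $\mu'$ on good graphs with $n$ vertices, there is a test whose acceptance probability under $\mu$ exceeds its acceptance probability under $\mu'$ by at least $1/(2m)$.*

Make the following choices independently. Choose $\tau$ uniformly, and draw each $\Delta_j$ from $\mu'$. Draw $\Gamma_1,\ldots,\Gamma_i$ from $\mu$ and $\Gamma_{i+1},\ldots,\Gamma_m$ from $\mu'$. Let $p_i$ be the probability that $\tau$ is attained.

When $i=m$, every $\Gamma_j$ is bad. By Lemma 11, some value of $out(\pi,\cdot)$ is defined, and it can only be $\tau$. So $p_m=1$.

When $i=0$, all $2m$ graphs are independent and identically distributed, so $\pi$ is independent of $\tau$. By Lemma 11(i), the set of values of $out(\pi,\cdot)$ is determined by $\pi$, and it has at most $2^{m-1}$ elements. So $p_0\le1/2$.

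Hence $p_i-p_{i-1}\ge1/(2m)$ for some $i$. By averaging, all the choices other than $\Gamma_i$ can be fixed so as to preserve this difference. This proves Lemma 12.

Consider the finite zero-sum game in which one player picks a test and the other picks a bad graph and a good graph. The payoff is the acceptance indicator of the bad graph minus that of the good graph. By Lemma 12 and the minimax theorem, there is a distribution on tests under which every bad graph is more likely to be accepted than every good graph, by a margin of at least $1/(2m)$.

There are at most $2^{n^2}$ graphs. By Hoeffding's inequality, some list of $O(m^2n^2)$ tests approximates all their acceptance probabilities to within $1/(8m)$. So there is a threshold $\theta$ such that every bad graph is accepted by at least $\theta$ tests on the list, and every good graph by fewer.

Take the list and $\theta$ as advice. A nondeterministic machine that guesses witnesses for $\theta$ of the tests accepts every bad graph and no good graph. With the reduction of Section 2.2, this puts unsatisfiability in NP/poly. This proves Theorem 9.

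## 5 Comparison with earlier lower bounds

Pitt and Warmuth [18] show that it is NP-hard to find an automaton or a linear grammar, consistent with a given sample, whose size is within any polynomial of the optimum. Chalermsook, Laekhanukit and Nanongkai [7] strengthen the result for automata using lexicographic products of graphs. Products of coloring instances were used earlier for DNF formulas by Alekhnovich et al. [1]. We take from this work the idea of comparing tuples of colors. The last step of Lemma 6 is the usual bound on independent sets in a lexicographic product.

These reductions specify the target only on a sample. Off the sample, the small hypothesis depends on the solution being sought, so the reduction cannot answer queries. For deterministic acceptors this is unavoidable if $\mathrm{P}\ne\mathrm{NP}$, by [3]. Feldman [10] overcomes the difficulty for membership queries and DNF hypotheses. For completely specified languages, Gruber and Holzer [13] show that the smallest nondeterministic automaton is NP-hard to approximate within a fixed power of the input length.

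Theorem 1 needs three things at once: a completely specified language, a gap larger than any polynomial in the optimum, and a lower bound against arbitrary context-free grammars. We know of no earlier NP-hardness result that provides all three.

The proof of Theorem 9 builds on the observation of Hemaspaandra, Naik, Ogihara and Selman [15] that selecting a satisfiable member of a pair, in a way that does not depend on the witness, collapses the polynomial hierarchy. The use of the minimax theorem to obtain the advice is in the spirit of Drucker [8].

The theorem of Angluin and Kharitonov [5] concerns membership queries and needs a cryptographic assumption, but it allows conjectures that are not grammars. Under a similar assumption our conclusion extends to such conjectures. The argument is that of Razborov and Rudich [19], as applied to automata by Gramlich and Schnitger [12].

The assumption is that there are pseudorandom functions $F_K:\{0,1\}^\kappa\to\{0,1\}$ with formulas of size polynomial in $\kappa$. Here *pseudorandom* means that no probabilistic polynomial-time algorithm with oracle access distinguishes $F_K$, for a random key $K$, from a random function with non-negligible advantage. Naor and Reingold [16] obtain such functions from the decisional Diffie–Hellman assumption.

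**Proposition 13** *Under this assumption, statement (d) of Theorem 1 is false even if conjectures may be written in any notation that has a polynomial-time membership test.*

By Barrington's theorem [6], each $F_K$ has a branching program of width 5 and some fixed polynomial length $p$. So there is a polynomial-size acceptor, for strings of length $p\kappa$, that accepts $x^p$ exactly when $F_K(x)=1$. It executes one instruction on each copy of $x$.

Let $D$ be the set of $x\in\{0,1\}^\kappa$ that are zero after the first $\gamma\lceil\log_2\kappa\rceil$ bits, where $\gamma$ is a constant. For any function $f$ put

$$L_f=\{0,1\}^{p\kappa}-\{x^p:x\in D,\ f(x)=0\}.$$

When $f=F_K$, a string of length $p\kappa$ is in $L_f$ exactly when two of its bits at distance $\kappa$ differ, or its first block is not in $D$, or the acceptor accepts it. So $L_f$ has a nondeterministic acceptor with fewer than $q$ states, where $q$ is a polynomial in $\kappa$ that does not depend on $\gamma$.

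Suppose there is a learner. Run it on $\widehat{L_f}$, choosing counter-examples among the strings $enc(x^p)$ with $x\in D$. If $f=F_K$, then by Lemma 8 it produces, within $\kappa^c$ steps, a conjecture of at most $\kappa^c$ bits that is correct on all these strings. The constant $c$ does not depend on $\gamma$, so we may take $\gamma=c+1$.

With an oracle for $f$, we can read $f$ on $D$, build a deterministic acceptor for $\widehat{L_f}$, and carry out this run in polynomial time. For $f=F_K$ it always succeeds. For random $f$, such a conjecture exists with probability at most $2^{\kappa^c+1-|D|}$, which tends to zero. This contradicts pseudorandomness and proves Proposition 13.

## 6 Remarks

Randomness changes Theorem 1 very little. Suppose the learner succeeds with probability at least $2/3$, and the teacher samples its answers in polynomial time from distributions that depend only on the language and the question. Then the Coloring Algorithm is a randomized algorithm with one-sided error, and we obtain $\mathrm{NP}=\mathrm{RP}$. Thus it does not help to request uniformly random sentences of a given length either.

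In statement (d) of Theorem 1, membership queries for the start symbol are available. The only thing withheld from the learner of [2] is the membership oracle for one other non-terminal, and no efficient question about the language makes up for it.

Our hard grammars are ambiguous, since a string may fail several checks. The proofs therefore say nothing about unambiguous or deterministic grammars. They also leave open whether the conclusion of Theorem 9 can be strengthened to $\mathrm{P}=\mathrm{NP}$.

## References

[1] M. Alekhnovich, M. Braverman, V. Feldman, A. Klivans, and T. Pitassi. The complexity of properly learning simple concept classes. *J. Comput. Syst. Sci.*, 74:16–34, 2008.

[2] D. Angluin. *Learning k-bounded context-free grammars.* Technical Report, Yale University, 1987.

[3] D. Angluin. Learning regular sets from queries and counterexamples. *Inform. Comput.*, 75:87–106, 1987.

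[4] D. Angluin. Negative results for equivalence queries. *Machine Learning*, 5:121–150, 1990.

[5] D. Angluin and M. Kharitonov. When won't membership queries help? *J. Comput. Syst. Sci.*, 50:336–355, 1995.

[6] D. Barrington. Bounded-width polynomial-size branching programs recognize exactly those languages in NC¹. *J. Comput. Syst. Sci.*, 38:150–164, 1989.

[7] P. Chalermsook, B. Laekhanukit, and D. Nanongkai. Pre-reduction graph products: hardnesses of properly learning DFAs and approximating EDP on DAGs. In *Proc. IEEE FOCS*, 2014. arXiv:1408.0828.

[8] A. Drucker. New limits to classical and quantum instance compression. *SIAM J. Comput.*, 44:1443–1479, 2015.

[9] U. Feige and J. Kilian. Zero knowledge and the chromatic number. *J. Comput. Syst. Sci.*, 57:187–199, 1998.

[10] V. Feldman. Hardness of approximate two-level logic minimization and PAC learning with membership queries. *J. Comput. Syst. Sci.*, 75:13–26, 2009.

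[11] M. Göös, S. Lovett, R. Meka, T. Watson, and D. Zuckerman. Rectangles are nonnegative juntas. *SIAM J. Comput.*, 45:1835–1869, 2016.

[12] G. Gramlich and G. Schnitger. Minimizing NFA's and regular expressions. *J. Comput. Syst. Sci.*, 73:908–923, 2007.

[13] H. Gruber and M. Holzer. Inapproximability of nondeterministic state and transition complexity assuming P ≠ NP. In *Proc. Developments in Language Theory*, 2007.

[14] M. Harrison. *Introduction to Formal Language Theory.* Addison-Wesley, 1978.

[15] L. Hemaspaandra, A. Naik, M. Ogihara, and A. Selman. Computing solutions uniquely collapses the polynomial hierarchy. *SIAM J. Comput.*, 25:697–708, 1996.

[16] M. Naor and O. Reingold. Number-theoretic constructions of efficient pseudo-random functions. *J. ACM*, 51:231–262, 2004.

[17] W. Ogden, R. Ross, and K. Winklmann. An "interchange lemma" for context-free languages. *SIAM J. Comput.*, 14:410–415, 1985.

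[18] L. Pitt and M. Warmuth. The minimum consistent DFA problem cannot be approximated within any polynomial. *J. ACM*, 40:95–142, 1993.

[19] A. Razborov and S. Rudich. Natural proofs. *J. Comput. Syst. Sci.*, 55:24–35, 1997.

[20] Y. Sakakibara. Learning context-free grammars from structural data in polynomial time. *Theoret. Comput. Sci.*, 76:223–242, 1990.

[21] C. Yap. Some consequences of non-uniform conditions on uniform classes. *Theoret. Comput. Sci.*, 26:287–300, 1983.

[22] X. Zhu. The fractional version of Hedetniemi's conjecture is true. *European J. Combin.*, 32:1168–1175, 2011.

[23] D. Zuckerman. Linear degree extractors and the inapproximability of Max Clique and Chromatic Number. *Theory of Computing*, 3:103–128, 2007.
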